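# Z-theorems without uniform convergence: when does the likelihood equation have a root?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent observations from a positive density that is continuously differentiable in a $d$-dimensional parameter, with continuous and non-singular Fisher information. We show that the likelihood equation has an asymptotically efficient root if the score has a locally bounded moment of some order $\beta>d-1$. For $d\le2$, Cramér's theorem therefore needs no further assumption. The exponent is sharp. For every $d\ge3$ we construct an identifiable model of this kind on the unit ball, with polynomial probabilities and a bounded score moment of order $d-1$, in which, whatever the true parameter, the likelihood equation almost surely has no root for all large sample sizes.

*Keywords:* critical points; Fisher information; likelihood equation; regular model; stochastic equations

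## 1. Introduction

A Z-theorem deduces the behaviour of the roots of a stochastic equation from the convergence of its left-hand side. Anisimov and Pflug (2000) proved such theorems for general limit processes. Their Theorem 2.2 produces a root and identifies its limit law, provided that the rescaled equations converge weakly in the uniform metric (U-converge). They also sought a weaker mode of convergence. Under the one they proposed, the solution sets are only asymptotically included in the limiting set, and may be empty. We ask how much uniformity is needed for a root to exist.

The basic case is the likelihood equation

$$\nabla\ell_n(\theta)=0,\qquad \ell_n(\theta)=\sum_{k=1}^n\log p(X_k,\theta).\tag{1.1}$$

Cramér (1946) proved that it has an efficient root when derivatives up to third order are dominated. The multidimensional versions (Aitchison and Silvey 1958; Foutz 1977) and the general theory of estimating functions (Jacod and Sørensen 2018) also rest on locally uniform convergence. Efficiency itself can be defined, and attained by one-step estimators, under much weaker conditions (Le Cam 1970; Bickel *et al.* 1993).

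We use the following set-up. The observations $X_1,X_2,\dots$ are independent with density $p(\cdot,\theta_0)$, where $\theta_0$ lies in an open set $\Theta\subset\mathbb R^d$. The score is $s(x,\theta)=\nabla_\theta\log p(x,\theta)$, and $\boldsymbol\theta_n$ is the set of solutions of (1.1).

**Condition R($\beta$)**, for $\beta\ge2$.

*(i) For every $x$, the function $p(x,\cdot)$ is positive and continuously differentiable.*

*(ii) The information matrix $I(\theta)=\mathrm E_\theta\, s(X,\theta)s(X,\theta)^{\mathrm T}$ is finite, continuous and non-singular.*

*(iii) The function $\theta\mapsto\mathrm E_\theta|s(X,\theta)|^\beta$ is locally bounded.*

For $\beta=2$, part (iii) follows from (ii), and we call the model *regular*. Le Cam (1970) treated maximum likelihood for a real parameter under conditions of this strength. In dimension $d$, the method of Ibragimov and Has'minskii (1981, Chapters I and III) gives U-convergence of the likelihood ratios when $\beta>d$.

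In this paper we determine exactly when R($\beta$) guarantees Cramér's conclusion.

- If $\beta>d-1$, there is always an efficient root (Theorem 3.1). This is so even though, for $\beta\le d$, the maximizer of the likelihood over every fixed ball around $\theta_0$ can be inconsistent (Example 5.1).
- If $\beta\le d-1$, there are identifiable models in which, for every $\theta_0$, the set $\boldsymbol\theta_n$ is almost surely empty for all large $n$ (Theorem 5.1).

In particular, **Cramér's theorem holds in all regular models of dimension $d$ if and only if $d\le2$.**

The classical examples of Kraft and Le Cam (1956), Bahadur (1958) and Ferguson (1982) show that the global maximizer can be inconsistent. The usual remedy is to choose another root. We know of no earlier regular model in which that remedy fails. To obtain one we must remove all critical points of the likelihood, saddle points included, while keeping the information continuous at every parameter value.

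Section 2 gives a general Z-theorem which needs uniform convergence only on spheres. Section 3 applies the same idea to the likelihood. Section 4, the main step, is a deterministic result on removing the critical points of several functions at once. The models without roots are built in Section 5. Appendix A lists the standard facts we use, and Appendix B proves a general position lemma.

## 2. Convergence on spheres

The existence of a root inside a ball can be read off from the boundary sphere. Since a sphere has dimension $d-1$, tightness there is easier to obtain than on the ball. The exponent $d-1$ arises for the same reason in the degree theory of Sobolev maps (Šverák 1988).

**Lemma 2.1.** *Let $Y_n$ be continuous random fields on a sphere $S\subset\mathbb R^d$, bounded in probability at each point. If*

$$\mathrm E|Y_n(u)-Y_n(v)|^\beta\le C|u-v|^\alpha$$

*for some $\beta\ge1$ and $\alpha>d-1$, then $(Y_n)$ is tight in $C(S)$.*

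**Proof.** By (A1) in Appendix A, the Hölder constants of $Y_n$ of some positive order are bounded in probability. Apply the Arzelà–Ascoli theorem. □

**Theorem 2.1.** *Let $\eta_n,\eta_0:\mathbb R^d\to\mathbb R^d$ be continuous random fields. Suppose that the finite-dimensional distributions of $\eta_n$ converge to those of $\eta_0$, and that $(\eta_n)$ is tight on every sphere. Suppose also that $\eta_0$ almost surely has a unique zero $u_0$, with non-zero Brouwer index. Then there are random vectors $\hat u_n$ such that $\mathbf P\{\eta_n(\hat u_n)=0\}\to1$ and $\hat u_n$ converges in distribution to $u_0$.*

**Proof.** Fix $k$ and enumerate $\mathbb Q^d$ as $c_1,c_2,\dots$. Choose $0<r<1/k$ with $\mathbf P\{|u_0-c_i|=r\}=0$ for all $i$, and let $B_i$ be the closed ball of radius $r$ about $c_i$.

Let $D_i(\eta)=1$ if $\eta$ has no zero on $\partial B_i$ and has non-zero degree on $B_i$, and let $D_i(\eta)=0$ otherwise. This is a function of the restriction of $\eta$ to $\partial B_i$. Almost surely it is continuous at $\eta_0$, and $D_i(\eta_0)$ is the indicator of $\{u_0\in B_i\}$.

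The restrictions of $\eta_n$ to finitely many spheres converge jointly in distribution. Hence $\iota_n=\min\{i:D_i(\eta_n)=1\}$ converges in distribution to the finite variable $\iota_0$.

Let $\hat u_{n,k}$ be the lexicographically smallest zero of $\eta_n$ in $B_{\iota_n}$, or $0$ if $\iota_n=\infty$. The Prokhorov distance between the laws of $\hat u_{n,k}$ and $u_0$ has upper limit at most $2/k$. Now let $k=k_n$ tend to infinity sufficiently slowly. □

**Remark 2.1.** The index is $\pm1$ if $\eta_0$ is injective near $u_0$, as it is under the pathwise form of Condition A of Anisimov and Pflug (2000).

## 3. Efficient roots of the likelihood equation

Condition R($\beta$) gives no moment bound for the increments of the score. We therefore apply Lemma 2.1 to the likelihood itself. Put

$$\Delta_n=n^{-1/2}\sum_{k=1}^ns(X_k,\theta_0),\qquad \theta_n^*=\theta_0+n^{-1/2}I(\theta_0)^{-1}\Delta_n .$$

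The distance to the empty set is taken to be infinite.

**Theorem 3.1.** *Suppose that R($\beta$) holds with $\beta>d-1$, and let $\theta_0\in\Theta$.*

*(i) $\sqrt n\,\operatorname{dist}(\theta_n^*,\boldsymbol\theta_n)\to0$ in probability.*

*(ii) There are $C,c,\rho>0$ such that, for all $n$ and $0<t\le\rho\sqrt n$,*

$$\mathbf P\{\sqrt n\,\operatorname{dist}(\theta_0,\boldsymbol\theta_n)\ge t\}\le Ce^{-ct^2}.$$

*In particular, $\operatorname{dist}(\theta_0,\boldsymbol\theta_n)\to0$ almost surely.*

*For $d\le2$ both statements hold in every regular model.*

**Proof.** Let the closed ball of radius $\rho$ about $\theta_0$ lie in $\Theta$. For $|u|\le\rho\sqrt n$ write

$$\theta_u=\theta_0+u/\sqrt n,\qquad Z_n(u)=\exp\{\ell_n(\theta_u)-\ell_n(\theta_0)\},\qquad Y_n=Z_n^{1/\beta}.$$

Scores are centred by (A4). A change of measure and the Marcinkiewicz–Zygmund inequality give the familiar estimate of Ibragimov and Has'minskii,

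$$\mathrm E_{\theta_0}|\nabla Y_n(u)|^\beta=\beta^{-\beta}\,\mathrm E_{\theta_u}\Big|n^{-1/2}\sum_{k=1}^ns(X_k,\theta_u)\Big|^\beta\le C.$$

Integrating along segments, we obtain

$$\mathrm E_{\theta_0}|Y_n(u)-Y_n(v)|^\beta\le C|u-v|^\beta.\tag{3.1}$$

(i) Let $\Lambda_n(u)=u^{\mathrm T}\Delta_n-\frac12u^{\mathrm T}I(\theta_0)u$. By (A4), $Y_n-e^{\Lambda_n/\beta}\to0$ in probability at each point. On a fixed sphere $S$ both terms are tight, the first by (3.1) and Lemma 2.1. The convergence is therefore uniform on $S$. Since $\sup_S|\Lambda_n|$ is bounded in probability,

$$\sup_S|\log Z_n-\Lambda_n|\to0\quad\text{in probability.}\tag{3.2}$$

The quadratic $\Lambda_n$ has a fixed negative definite Hessian and is maximal at $u_n^*=I(\theta_0)^{-1}\Delta_n$. Given $\delta>0$, there are thus constants $\delta'\in(0,\delta)$ and $g>0$ such that

$$|v-u_n^*|\le\delta'\quad\text{implies}\quad\Lambda_n(v)\ge g+\max_{|u-v|=\delta}\Lambda_n(u).$$

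Take a finite $\delta'$-net of $\{|u|\le L\}$. Apply pointwise convergence at its points, and (3.2) on the spheres of radius $\delta$ about them. Outside an event of probability $\mathbf P\{|u_n^*|>L\}+o(1)$, there is a net point $v$ within $\delta'$ of $u_n^*$ such that

$$Z_n(v)>\max_{|u-v|=\delta}Z_n(u).$$

Then $Z_n$ has a local maximum within $2\delta$ of $u_n^*$. Letting $L\to\infty$ proves (i).

(ii) By (A4) we may decrease $\rho$ so that $\mathrm E Z_n^{1/2}(u)\le e^{-c_1|u|^2}$ for some $c_1>0$. By (3.1) and (A1), the field $e\mapsto Y_n(te)$ on the unit sphere has a Hölder constant $H$, of some fixed order $a>0$, with $\mathrm EH^\beta\le Ct^\beta$.

Take an $h$-net of the unit sphere with at most $Ch^{1-d}$ points. If $Y_n(te)\ge1$ for some $e$, then either $Y_n(te')\ge\frac12$ at a net point $e'$, or $Hh^a\ge\frac12$. Hence

$$\mathbf P\Big\{\max_{|u|=t}Y_n(u)\ge1\Big\}\le Ch^{1-d}e^{-c_1t^2}+Ct^\beta h^{a\beta}.$$

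For $h=e^{-c_1t^2/d}$ the right-hand side is at most $Ce^{-ct^2}$. Outside this event $Y_n$ has a local maximum in $\{|u|<t\}$, because $Y_n(0)=1$. The almost sure statement follows from the Borel–Cantelli lemma with $t=n^{1/4}$. □

**Remark 3.1.** The roots found in the proof are local maxima. An efficient root can be selected without knowledge of $\theta_0$. Let $T_n$ be any estimator with $T_n=\theta_n^*+o_P(n^{-1/2})$, such as Le Cam's one-step estimator (Bickel *et al.* 1993, Section 2.5), and let $\hat\theta_n$ be a root nearest to $T_n$. By (i), $\hat\theta_n$ exists with probability tending to one and has the same expansion. So $\sqrt n(\hat\theta_n-\theta_0)$ converges weakly to $N(0,I(\theta_0)^{-1})$.

## 4. Removing critical points

In this section $d\ge3$, $K$ is the closed unit ball of $\mathbb R^d$, and smooth means $C^\infty$. A function is *Morse* on a set if its critical points in that set are non-degenerate. A critical point is a *saddle* if the Hessian has both a positive and a negative eigenvalue.

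**Condition G.** *The functions $h_1,\dots,h_L$ are smooth near $K$, and $h_j-h_k$ is Morse on $K$ whenever $j\ne k$.*

We assume Condition G throughout the section. Our aim is a small perturbation $\varphi$ such that none of the functions $h_j+\varphi$ has a critical point in $K$.

Non-degenerate critical points are isolated. We can therefore fix an open ball $B\supset K$, centred at $0$ and of radius less than $2$, such that the $h_j$ are smooth near $\bar B$ and each difference $h_j-h_k$, $j\ne k$, has finitely many critical points in $\bar B$. Fix $M$ with

$$|\nabla h_j|\le M-1,\qquad\|\nabla^2h_j\|\le M\qquad\text{on }\bar B.$$

For a probability measure $\mu$ on $K$, define the seminorm

$$\|\varphi\|_\mu=\Big(\int(|\varphi|+|\nabla\varphi|)^{d-1}\,\mathrm d\mu\Big)^{1/(d-1)}.$$

We need a logarithmic cut-off, as in potential theory. Let $\kappa$ be smooth and non-increasing, with $\kappa=1$ on $(-\infty,\frac12]$ and $\kappa=0$ on $[1,\infty)$. For $0<r<\frac12$ put $r_0=\frac r2e^{-1/r}$ and

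$$w(s)=r\int_s^\infty\kappa(t/r)\{1-\kappa(t/r_0)\}\frac{\mathrm dt}t,\qquad s\ge0.$$

The function $w$ is non-increasing, constant near $0$, zero on $[r,\infty)$, and at most $2$. We have $w\ge1$ on $[0,r_0]$, and $|w'(s)|=r/s\ge2$ on $[r_0,r/2]$. Thus

$$w(s)<1\ \text{ and }\ |w'(s)|<2\quad\text{imply}\quad s>r/2.\tag{4.1}$$

For $s\ge r/2$ the function $s|w'(s)|=r\kappa(s/r)$ is non-increasing, so

$$w''(s)\ge|w'(s)|/s,\qquad w(s)\le s|w'(s)|\qquad(s\ge r/2).\tag{4.2}$$

Finally, $s|w'(s)|\le r$ and $\int|w'|\le2$. In polar coordinates this gives, for $k\ge2$,

$$\int_{\mathbb R^k}\{w(|x|)+|w'(|x|)|\}^k\,\mathrm dx\le C_kr^{k-1}.\tag{4.3}$$

We first remove the local extrema, by running a thin sloping ridge through each maximum and a thin valley through each minimum.

**Lemma 4.1.** *For every $\mu$ and $\delta>0$ there is a smooth $\varphi$, with $\|\varphi\|_\mu<\delta$ and $|\varphi|\le16M+2$ on $\bar B$, such that every critical point in $\bar B$ of every $h_j+\varphi$ is a saddle.*

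**Proof.** Put $F_j^a(u)=h_j(u)+a\cdot u$. By Sard's theorem, for almost every $a$ these functions are Morse on $\bar B$ and have no critical point on $\partial B$. For all but finitely many $a$, no two of them share a critical point in $\bar B$, since such a point is critical for some $h_j-h_k$.

Choose $a_0$ with these properties and $|a_0|<\min(1,\delta/4)$. The properties and this inequality persist on a small closed ball $D$ about $a_0$. For $D$ small, the critical points in $B$ of all the $F_j^a$ are finitely many distinct points $\xi_i(a)$, and each $a\mapsto\xi_i(a)$ is a diffeomorphism onto its image.

Choose orthonormal coordinates $u=(z,x)\in\mathbb R\times\mathbb R^{d-1}$ such that, writing $\xi_i=(z_i,x_i)$, the points $x_i(a_0)$ are distinct. Shrink $D$ so that the $x_i(a)$ are distinct for every $a\in D$. Define

$$R_i(z,x)=b(z)\,w(|x-x_i(a)|),\qquad b(z)=M(z+6),$$

so that $4M\le b\le8M$ on $\bar B$. Let

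$$\varphi(u)=a\cdot u+\sum_{\xi_i\text{ a maximum}}R_i(u)-\sum_{\xi_i\text{ a minimum}}R_i(u).$$

For small $r$ the tubes $\{|x-x_i|\le r\}$ are disjoint, which gives the bound on $|\varphi|$.

We claim that, for small $r$ and all $a\in D$, every critical point $u\in\bar B$ of $h_j+\varphi$ is a saddle. Outside the open tubes around the extrema, $u$ is a saddle of $F_j^a$ and its Hessian is unchanged. By symmetry it remains to consider $s=|x-x_i|<r$, where $\xi_i$ is a maximum. Then

$$|\partial_zF_j^a(u)|=Mw(s),\qquad|\nabla_xF_j^a(u)|=b(z)|w'(s)|.\tag{4.4}$$

Since $|\nabla F_j^a|<M$, we get $w(s)<1$ and $|w'(s)|<\frac14$. By (4.1), $s>r/2$, so (4.2) applies.

Put $\omega=b(z)|w'(s)|/s$. The second derivative of $R_i$ in the radial direction $(x-x_i)/s$ is at least $\omega$. In any unit direction of $\mathbb R^{d-1}$ orthogonal to this one, it equals $-\omega$. Such a direction exists because $d\ge3$. If $\omega>M$, then $u$ is a saddle.

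Suppose that $\omega\le M$. Then (4.2) and (4.4) give $|\nabla F_j^a(u)|\le2Mr$. By compactness of $D\times\bar B$, for small $r$ the point $u$ is as close as we please to a critical point of $F_j^a$. That point must be $\xi_i$, because the others stay away from the line $x=x_i$. The Hessian of $F_j^a$ is negative definite near $\xi_i$, and $u\ne\xi_i$, so

$$(u-\xi_i)\cdot\nabla F_j^a(u)<0.$$

On the other hand, by (4.2),

$$(u-\xi_i)\cdot\nabla R_i(u)=(z-z_i)Mw(s)-b(z)s|w'(s)|\le4M\{w(s)-s|w'(s)|\}\le0.$$

So $u$ is not critical, a contradiction. This proves the claim.

Now let $a$ be uniformly distributed on $D$. Each $x_i(a)$ has a bounded density on $\mathbb R^{d-1}$. By Fubini's theorem and (4.3),

$$\mathrm E\|R_i\|_\mu^{d-1}=O(r^{d-2}),$$

which tends to $0$ with $r$. The linear term has seminorm at most $2|a|<\delta/2$. For small $r$, some $a\in D$ therefore gives $\|\varphi\|_\mu<\delta$. □

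**Definition 4.1.** *A function $\varphi$, smooth near $\bar B$, is admissible if all critical points in $\bar B$ of all the $h_j+\varphi$ are non-degenerate saddles, and none lies on $\partial B\cup\partial K$. We write $\#(\varphi)$ for the number of pairs $(j,u)$ with $u\in K$ critical for $h_j+\varphi$.*

Perturbations that are small in $C^2(\bar B)$ preserve admissibility and the value of $\#$. The function of Lemma 4.1 becomes admissible after adding a suitable, arbitrarily small linear function. Indeed, the saddle property persists by compactness, and Sard's theorem gives the rest.

We next push the saddles out of $K$. Moving the critical points of one function away along arcs is a classical device (see Hirsch 1961). Here the move must be small in $\|\cdot\|_\mu$ and must create no critical point for any of the other functions. We achieve both by moving each saddle along its own level set.

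**Lemma 4.2.** *Let $\varphi$ be admissible with $\#(\varphi)\ge1$. For every $\mu$ and $\delta>0$ there is an admissible $\tilde\varphi$ such that*

$$\#(\tilde\varphi)=\#(\varphi)-1,\qquad\sup_B|\tilde\varphi-\varphi|<\delta,\qquad\|\tilde\varphi-\varphi\|_\mu<\delta.$$

**Proof.** Let $F=h_k+\varphi$ have a critical point $\xi\in K$. For $j\ne k$ put $g_j=h_j-h_k$, so that $h_j+\varphi=F+g_j$. Write $c=F(\xi)$ and $\Gamma=\{u\in B:F(u)=c\}$.

*Step 1: general position.* After an arbitrarily $C^2$-small change of $\varphi$, we may assume the following.

(a) $\mu(\Gamma)=0$, and no $\nabla g_j$ vanishes on $\Gamma$.

(b) $\xi$ is the only critical point of $F$ on $\Gamma$.

(c) The set $Z$ of points of $\Gamma\setminus\{\xi\}$ at which $\nabla F$ is parallel to some $\nabla g_j$ is countable.

To see this, first add a small linear function which moves $\xi$ to a point that is neither an atom of $\mu$ nor a critical point of any $g_j$. Then consider

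$$F_t(u)=F(u)+|u-\xi|^4(t_0+t_1\cdot u),\qquad t=(t_0,t_1)\in\mathbb R^{d+1}.$$

This keeps $\xi$ and $c$ fixed. For each $u\ne\xi$, the map $t\mapsto(F_t(u),\nabla F_t(u))$ is an affine bijection. Fubini's theorem gives (a) for almost every $t$. Now apply (A2), on $u\in B\setminus\{\xi\}$ and $\lambda\in\mathbb R$, to the maps

$$u\mapsto(F_t-c,\ \nabla F_t),\qquad(u,\lambda)\mapsto(F_t-c,\ \nabla F_t-\lambda\nabla g_j).$$

For almost every $t$ the first has no zeros and the second has only isolated zeros. This gives (b) and (c).

*Step 2: the level set leaves $K$.* The set $\Gamma\setminus\{\xi\}$ is a smooth hypersurface. Near $\xi$, by the Morse lemma, $\Gamma$ is the null cone of a non-degenerate indefinite quadratic form. So $\Gamma$ is locally connected, and the component $C$ of $\xi$ is open and closed in $\Gamma$.

Suppose that $C\subset K$, so that $C$ is compact. Let $U$ be the component of the open set $B\setminus(\Gamma\setminus C)$ that contains $C$. On $U\setminus C$ the function $F-c$ takes both signs and has no zero. Hence $U\setminus C$ is disconnected. The Mayer–Vietoris sequence for $\mathbb R^d=U\cup(\mathbb R^d\setminus C)$ gives

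$$\tilde H_0(U\setminus C)\cong\tilde H_0(\mathbb R^d\setminus C),$$

so $\mathbb R^d\setminus C$ is disconnected too. It therefore has a component $V\subset K$. Since $F=c$ on $\partial V$, the function $F$ has a local extremum in $V$. This contradicts admissibility.

Thus $C$ contains a point $\zeta\in B\setminus K$.

*Step 3: choice of an arc.* Let $\Sigma$ be the component of $\zeta$ in $\Gamma\setminus\{\xi\}$. Its closure contains $\xi$, since otherwise $\Sigma$ would be open and closed in $\Gamma$. So, in a Morse chart, $\Sigma$ contains a component of the punctured null cone. Because $d\ge3$, this component contains uncountably many rays.

Only countably many null lines meet $Z$. Only finitely many have a direction $e$ at $\xi$ for which $\nabla^2F(\xi)e$ is parallel to some $\nabla g_j(\xi)$. Take a ray in $\Sigma$ whose line is of neither kind. A short piece of this line is an embedded arc $\gamma_0:[-2,2]\to\Gamma\setminus Z$ with $\gamma_0(0)=\xi$ and $\gamma_0(1)\in\Sigma$.

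The set $Z$ is countable and closed in $\Gamma\setminus\{\xi\}$. After moving $\zeta$ slightly within $\Sigma$, we may assume $\zeta\notin Z$. By (A3), $\Sigma\setminus Z$ is a connected manifold, and it has a compactly supported diffeomorphism taking $\gamma_0(1)$ to $\zeta$. Extend this diffeomorphism by the identity and apply it to $\gamma_0$. We obtain a smooth embedded arc $\gamma:[-2,2]\to\Gamma\setminus Z$ which agrees with $\gamma_0$ near $0$ and has $\gamma(1)=\zeta$.

We can write $\nabla F(\gamma(z))=z\nu(z)$, where $\nu$ is smooth and $\nu(0)=\nabla^2F(\xi)\gamma'(0)$. The vector $\nu(z)$ is non-zero and orthogonal to $\gamma'(z)$. By construction and compactness,

$$\min_{|z|\le2}\operatorname{dist}\big(\nabla g_j(\gamma(z)),\ \mathbb R\nu(z)\big)>0\qquad(j\ne k).\tag{4.5}$$

*Step 4: the push.* Let $e_1(z),\dots,e_{d-2}(z)$ be a smooth basis of $\{\gamma'(z),\nu(z)\}^\perp$. Near the arc use the coordinates $(z,y,v)\in[-2,2]\times\mathbb R\times\mathbb R^{d-2}$ given by

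$$u=\gamma(z)+y\nu(z)+\sum_iv_ie_i(z).$$

Let $G(z,y,v)=F(u)-c$. Both $G$ and $\nabla_vG$ vanish on the axis $y=0$, $v=0$. Hence, on the tube $W_r=\{|y|\le r^2,\ |v|\le r\}$,

$$G=O(r^2),\qquad\partial_zG=O(r^2),\qquad\nabla_vG=O(r),\qquad\partial_yG=O(1).\tag{4.6}$$

Let $\tau$ be an increasing diffeomorphism of $[-2,2]$ which is the identity near the endpoints and has $\tau(1)=0$. Put

$$\chi(y,v)=\kappa(|y|/r^2)\,\kappa(|v|/r),\qquad\sigma(z,y,v)=\big(z+\chi(y,v)\{\tau(z)-z\},\ y,\ v\big).$$

Since $1-\chi+\chi\tau'>0$, the map $\sigma$, extended by the identity outside $W_r$, is a diffeomorphism. It preserves $W_r$ and sends $\zeta$ to $\xi$. Define

$$\tilde F=F\circ\sigma,\qquad\tilde\varphi=\varphi+\tilde F-F.$$

We have $\partial_y\chi=O(r^{-2})$ and $\nabla_v\chi=O(r^{-1})$. In the chain rule these factors multiply $\partial_zG=O(r^2)$. So $G\circ\sigma$ also satisfies (4.6).

The gradient of the coordinate $y$ is $\nu(z)/|\nu(z)|^2+O(r)$ on $W_r$. Consequently, on $W_r$, both $\nabla F$ and $\nabla\tilde F$ are bounded uniformly in $r$ and lie within $O(r)$ of the line $\mathbb R\nu(z)$. By (4.5), for small $r$ neither $F+g_j$ nor $\tilde F+g_j$ has a critical point in $W_r$. For $j\ne k$ the critical points and their Hessians are therefore unchanged.

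The critical points of $\tilde F$ are the preimages under $\sigma$ of those of $F$, and are again non-degenerate saddles. For small $r$ the only critical point of $F$ in $W_r$ is $\xi$, and it is replaced by $\zeta\in B\setminus K$. So $\tilde\varphi$ is admissible and $\#(\tilde\varphi)=\#(\varphi)-1$.

Finally, $\tilde\varphi-\varphi$ is $O(r^2)$, has a uniformly bounded gradient, and vanishes outside $W_r$. By (a), $\mu(W_r)\to0$ as $r\to0$. Both required bounds follow. □

The two lemmas give perturbations that are small on average over $\mu$. The Fisher information, however, must be controlled at every point. Since $\mu$ is arbitrary, this can be obtained by duality.

**Theorem 4.1.** *Let $d\ge3$ and suppose that Condition G holds. There is a constant $A$ such that, for every $\delta>0$, there are functions $\varphi_1,\dots,\varphi_m$, smooth near $K$, with the following properties.*

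*(i) No function $h_j+\varphi_i$ has a critical point in $K$.*

*(ii) $|\varphi_i|\le A$ on $K$.*

*(iii) $m^{-1}\sum_{i=1}^m(|\varphi_i|+|\nabla\varphi_i|)^{d-1}<\delta$ at every point of $K$.*

**Proof.** Let $A=16M+3$. Let $\mathscr E\subset C(K)$ be the convex hull of the functions $(|\varphi|+|\nabla\varphi|)^{d-1}$, where $\varphi$ ranges over the smooth functions satisfying (i) and (ii).

Given $\mu$, apply Lemma 4.1, make the result admissible, and apply Lemma 4.2 until $\#=0$. This shows that

$$\inf_{f\in\mathscr E}\int f\,\mathrm d\mu=0\quad\text{for every probability measure }\mu\text{ on }K.\tag{4.7}$$

Suppose that $\mathscr E$ does not meet the open convex set $\mathscr O=\{f:\max_Kf<\delta\}$. By the Hahn–Banach theorem there is a non-zero signed measure $\mu$ with

$$\sup_{f\in\mathscr O}\int f\,\mathrm d\mu\le\inf_{f\in\mathscr E}\int f\,\mathrm d\mu.$$

The supremum is finite, so $\mu$ is non-negative, and we may normalize it to mass one. The supremum then equals $\delta$, contrary to (4.7).

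Some convex combination therefore lies in $\mathscr O$. Its weights may be taken rational, and then equal by repeating functions. □

## 5. Regular models without roots

**Theorem 5.1.** *Let $d\ge3$ and $0<\varepsilon<1$, and let $\Theta$ be the open unit ball of $\mathbb R^d$, with closure $K$. There is an identifiable model on a countable sample space with the following properties.*

*(i) Each probability $p(x,\theta)$ is a polynomial in $\theta$ that is positive on $K$.*

*(ii) On $K$, the matrix $I(\theta)$ is continuous and positive definite, and $\mathrm E_\theta|s(X,\theta)|^{d-1}$ is continuous. In particular, R($\beta$) holds for $2\le\beta\le d-1$.*

*(iii) For every $\theta_0\in\Theta$, almost surely, (1.1) has no solution in $K$ for all sufficiently large $n$.*

*(iv) For every $\theta_0\in\Theta$, with probability at least $1-\varepsilon$, (1.1) has no solution in $K$ for any $n\ge1$.*

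As in the examples of Bahadur (1958) and Ferguson (1982), one extreme observation will govern the shape of the likelihood. Each observation has a level. The observation of highest level will remove the critical points produced by all the others.

Call a finite indexed family $(q_x)$ of polynomials, positive on $K$, *generic* if $\sum_xk_x\log q_x$ is Morse on $K$ for every non-zero integer vector $(k_x)$.

**Proof.** *Levels.* For $j\ge0$ put

$$\lambda_j=\frac{\varepsilon}{3(j+1)},\qquad t_j=\prod_{l=0}^j(1-\lambda_l),\qquad\pi_j=\lambda_jt_{j-1},$$

with $t_{-1}=1$. Since $\sum\lambda_j=\infty$, we have $\sum\pi_j=1$. Choose integers $N_j$ with $(1-t_j)^{N_j}\le\lambda_j^2$.

The outcomes will be pairs $(j,i)$ with $0\le i\le m_j$, and

$$p((j,i),\theta)=\pi_j\,q_{j,i}(\theta),\qquad\sum_{i=0}^{m_j}q_{j,i}=1.$$

We call $j$ the level of the outcome. Its distribution does not depend on $\theta$. We define the polynomials $q_{j,i}$ by induction on $j$, keeping the family constructed so far generic.

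*Level zero.* Let $m_0=d+1$. Take affine functions $q_{0,i}$, positive on $K$ and with sum $1$, whose gradients span $\mathbb R^d$. By Lemma B.1, a small affine perturbation makes them generic.

*Level $j\ge1$.* Let $\mathscr H_j$ be the finite family of all sums $\sum_xk_x\log q_x$, where $x$ runs over the outcomes of level below $j$ and the $k_x$ are non-negative integers with sum at most $N_j$. By genericity, $\mathscr H_j$ satisfies Condition G.

Take $A$ and $\varphi_1,\dots,\varphi_m$ from Theorem 4.1. By repetition we may assume $m>d$. Put

$$q_i=\frac{1-\lambda_j/2}{m}\,e^{\varphi_i}\quad(1\le i\le m),\qquad q_0=1-\sum_{i=1}^mq_i.$$

Parts (ii) and (iii) of Theorem 4.1 and Jensen's inequality give, on $K$,

$$|q_0-\lambda_j/2|+|\nabla q_0|\le e^A\delta^{1/(d-1)},\qquad\sum_{i=1}^mq_i|\nabla\log q_i|^{d-1}\le e^A\delta.$$

The constant $A$ does not depend on $\delta$. For small $\delta$, all the $q_i$ are therefore positive on $K$, and on $K$ we have

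$$q_0<\lambda_j,\qquad\sum_{i=0}^mq_i|\nabla\log q_i|^{d-1}<1,\tag{5.1}$$

$$\nabla(h+\log q_i)\ne0\qquad(h\in\mathscr H_j,\ 1\le i\le m).\tag{5.2}$$

These conditions are open in $C^1(K)$. We may thus replace $q_1,\dots,q_m$ by polynomials, keeping $q_0=1-\sum_{i\ge1}q_i$, and then perturb them as in Lemma B.1 so that the enlarged family is generic. This defines $m_j=m$ and $q_{j,i}=q_i$, and proves (i).

*Regularity.* By (5.1) and Jensen's inequality, level $j\ge1$ contributes at most $\pi_j$ to $\mathrm E_\theta|s|^\beta$ for $2\le\beta\le d-1$. The series for $I(\theta)$ and $\mathrm E_\theta|s|^{d-1}$ thus converge uniformly on $K$, and their sums are continuous. Level zero makes the model identifiable and $I(\theta)$ positive definite. This proves (ii).

*Absence of roots.* For $j\ge1$ let $E_j$ be the event that at least one of the following occurs:

- the first two observations of level at least $j$ both have level $j$;
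- the first observation of level at least $j$ is $(j,0)$;
- none of the first $N_j$ observations has level above $j$.

Given that its level is at least $j$, an observation has level $j$ with probability $\lambda_j$. By (5.1) and the choice of $N_j$, each of the three events has probability at most $\lambda_j^2$. Hence $\mathbf P(E_j)\le3\lambda_j^2$ for every $\theta_0$.

Suppose that the highest level among $X_1,\dots,X_n$ is $j\ge1$, and that $E_j$ does not occur. Then $n<N_j$, exactly one of these observations has level $j$, and it equals $(j,i)$ for some $i\ge1$. Therefore

$$\ell_n=\text{constant}+h+\log q_{j,i}\qquad\text{for some }h\in\mathscr H_j.\tag{5.3}$$

By (5.2), $\ell_n$ has no critical point in $K$.

Almost surely the highest level tends to infinity and, by the Borel–Cantelli lemma, only finitely many $E_j$ occur. This proves (iii).

If $X_1$ has positive level and no $E_j$ occurs, there is no root for any $n$. The complementary event has probability at most $\lambda_0+3\sum_{j\ge1}\lambda_j^2<\varepsilon$. This proves (iv). □

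**Remark 5.1.** The model is locally asymptotically normal at every point, and the theory of one-step estimators applies to it. The failure concerns exact solutions of (1.1).

Moreover, in a regular model the finite-dimensional distributions of $n^{-1/2}\nabla\ell_n(\theta_0+u/\sqrt n)$ converge to those of $\Delta-I(\theta_0)u$, with $\Delta$ Gaussian (Bickel *et al.* 1993, Section 2.1). So tightness on spheres cannot be dropped from a Z-theorem such as Theorem 2.1, even for sums of independent rational functions with a non-degenerate linear limit.

**Example 5.1.** For every $d\ge2$ there is an identifiable model on the unit ball which satisfies R($d$) and has the following property. For every $\theta_0$, almost surely, the maximizers of $\ell_n$ over any closed ball $K'\subset\Theta$ converge to the point of $K'$ with the largest first coordinate. Thus Theorem 3.1 cannot be obtained, for $\beta\le d$, by maximizing the likelihood over a fixed ball around $\theta_0$.

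**Proof.** We repeat the construction above with other functions $\varphi_i$. Genericity is not needed. At level $j$, choose $A_j\ge j$ larger than $j$ times the oscillation on $K$ of every $h\in\mathscr H_j$. For $r<1/(2j)$ and $a\in[0,1/j]^d$ put

$$\varphi_a(\theta)=\frac{A_j(2+\theta_1)}{w(0)}\sum_{k\in\mathbb Z^d}w(|\theta-a-k/j|).$$

On $K$ we have $0\le\varphi_a\le A_j(2+\theta_1)$, with equality on the right at the points of a lattice of mesh $1/j$.

By (4.3), the average over $a$ of $(|\varphi_a|+|\nabla\varphi_a|)^d$ is $O(r^{d-1})$, uniformly on $K$. Riemann sums approximate this average uniformly. We thus obtain finitely many functions satisfying parts (ii) and (iii) of Theorem 4.1, with $A=3A_j$ and exponent $d$.

The construction then gives (5.1) with exponent $d$, and hence R($d$). Choose the polynomials so that, for $i\ge1$, $\log q_{j,i}-\varphi_i$ has oscillation at most $1$ on $K$.

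Almost surely (5.3) holds for all large $n$, with $j\to\infty$. Up to an additive constant and a uniform error $O(1/j)$, the function $\ell_n/A_j$ is then at most $2+\theta_1$, with equality on a lattice of mesh $1/j$. The assertion follows. □

## Appendix A: Some standard facts

**(A1) Kolmogorov's criterion.** Let $Y$ be a continuous field on the unit sphere of $\mathbb R^d$ with $\mathrm E|Y(u)-Y(v)|^\beta\le L|u-v|^\alpha$, where $\beta\ge1$ and $\alpha>d-1$. For $0<a<\min\{1,(\alpha-d+1)/\beta\}$, its Hölder constant $H$ of order $a$ satisfies $\mathrm EH^\beta\le CL$, with $C$ depending only on $a,\alpha,\beta,d$. This is Theorem I.2.1 of Revuz and Yor (1999), applied in finitely many charts.

**(A2) Parametric transversality.** Let $\Phi(u,t)$ be a smooth map from an open subset of $\mathbb R^l\times\mathbb R^m$ to $\mathbb R^k$, with $0$ as a regular value. Then $0$ is a regular value of $\Phi(\cdot,t)$ for almost every $t$ (Guillemin and Pollack 1974, Chapter 2). For such $t$ the zeros are isolated if $l=k$, and there are none if $l<k$.

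**(A3) Connected manifolds.** A connected manifold of dimension at least two remains connected after the removal of a countable set. In a connected smooth manifold without boundary, any point can be sent to any other by a compactly supported diffeomorphism (Guillemin and Pollack 1974, Chapter 3).

**(A4) Regular models.** Under R(2) the model is differentiable in quadratic mean, the score is centred, and for each $u$

$$\ell_n(\theta_0+u/\sqrt n)-\ell_n(\theta_0)=u^{\mathrm T}\Delta_n-\tfrac12u^{\mathrm T}I(\theta_0)u+o_P(1)$$

(van der Vaart 1998, Lemma 7.6 and Theorem 7.2). Differentiability in quadratic mean also gives

$$\int\sqrt{p(\cdot,\theta_0+h)\,p(\cdot,\theta_0)}=1-\tfrac18h^{\mathrm T}I(\theta_0)h+o(|h|^2).$$

## Appendix B: Generic families

**Lemma B.1.** *Let $\mathscr Q$ be a generic family, possibly empty. Let $q_0,\dots,q_m$ be polynomials, positive on $K$, with sum $1$, where $m>d$. For almost all sufficiently small affine functions $l_0,\dots,l_m$ with sum $0$, the family obtained by adjoining $q_0+l_0,\dots,q_m+l_m$ to $\mathscr Q$ is generic.*

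**Proof.** Write $l=(l_1,\dots,l_m)$ and $\tilde q_i=q_i+l_i$. For small $l$, all the polynomials involved are positive on a fixed open neighbourhood $V$ of $K$. There are countably many integer vectors, so it suffices to treat one function

$$\Psi=g+\sum_{i=0}^mk_i\log\tilde q_i,$$

where $g$ is an integer combination of logarithms from $\mathscr Q$. Since $\mathscr Q$ is generic, we may assume that the $k_i$ are not all zero.

Suppose that all the ratios $k_i/\tilde q_i(\theta)$ coincide. Then $\sum k_i\ne0$, and $(\tilde q_1(\theta),\dots,\tilde q_m(\theta))$ equals the fixed vector $(k_1,\dots,k_m)/\sum_{i=0}^mk_i$. The map $(\theta,l)\mapsto(\tilde q_1(\theta),\dots,\tilde q_m(\theta))$ is a submersion and $m>d$. By (A2), for almost every $l$ there is no such $\theta\in V$.

Now consider the open set of pairs $(\theta,l)$ at which two of the ratios differ, say those with indices $i$ and $i'$. Add the affine function $u\mapsto a\cdot(u-\theta)$ to $l_i$ and subtract it from $l_{i'}$. This changes $\nabla\Psi(\theta)$ by

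$$\{k_i/\tilde q_i(\theta)-k_{i'}/\tilde q_{i'}(\theta)\}\,a.$$

So $(\theta,l)\mapsto\nabla\Psi(\theta)$ is a submersion on this set. By (A2) and the preceding paragraph, $\Psi$ is Morse on $V$ for almost every $l$. □

## References

Aitchison, J. and Silvey, S.D. (1958) Maximum-likelihood estimation of parameters subject to restraints. *Ann. Math. Statist.*, **29**, 813–828.

Anisimov, V.V. and Pflug, G.Ch. (2000) Z-theorems: limits of stochastic equations. *Bernoulli*, **6**, 917–938.

Bahadur, R.R. (1958) Examples of inconsistency of maximum likelihood estimates. *Sankhyā*, **20**, 207–210.

Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993) *Efficient and Adaptive Estimation for Semiparametric Models*. Baltimore: Johns Hopkins University Press.

Cramér, H. (1946) *Mathematical Methods of Statistics*. Princeton: Princeton University Press.

Ferguson, T.S. (1982) An inconsistent maximum likelihood estimate. *J. Amer. Statist. Assoc.*, **77**, 831–834.

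Foutz, R.V. (1977) On the unique consistent solution to the likelihood equations. *J. Amer. Statist. Assoc.*, **72**, 147–148.

Guillemin, V. and Pollack, A. (1974) *Differential Topology*. Englewood Cliffs: Prentice-Hall.

Hirsch, M.W. (1961) On imbedding differentiable manifolds in Euclidean space. *Ann. of Math.*, **73**, 566–571.

Ibragimov, I.A. and Has'minskii, R.Z. (1981) *Statistical Estimation: Asymptotic Theory*. New York: Springer.

Jacod, J. and Sørensen, M. (2018) A review of asymptotic theory of estimating functions. *Stat. Inference Stoch. Process.*, **21**, 415–434.

Kraft, C. and Le Cam, L. (1956) A remark on the roots of the maximum likelihood equation. *Ann. Math. Statist.*, **27**, 1174–1177.

Le Cam, L. (1970) On the assumptions used to prove asymptotic normality of maximum likelihood estimates. *Ann. Math. Statist.*, **41**, 802–828.

Revuz, D. and Yor, M. (1999) *Continuous Martingales and Brownian Motion*, 3rd edn. Berlin: Springer.

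Šverák, V. (1988) Regularity properties of deformations with finite energy. *Arch. Rational Mech. Anal.*, **100**, 105–127.

van der Vaart, A.W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.
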